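\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}
\tcbset{colback=white}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\num}{\operatorname{num}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\mathbf{s}}

\title{The Price of Efficiency in Online Learning of\\ Halfspaces and Autoregressive Generators}
\author{Claude}
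\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A halfspace over $\{0,1\}^d$ can be learned online with $\Theta(d^2)$ mistakes when running time is ignored, and with $O(d^2\log d)$ mistakes in polynomial time by the cutting-plane learner of Maass and Tur\'an (1994). Doron-Arad, Mehalel and Mossel (2026) left the same gap for autoregressive linear classifiers learned with chain-of-thought supervision.

We show that the gap is inherent. Assuming the hardness of Learning with Errors with quasi-polynomial modulus, every polynomial-time learner makes $\Omega(d^2\log d)$ mistakes. This holds for randomized and improper learners, in the classical model and with full chain-of-thought feedback. The Maass--Tur\'an learner is therefore optimal among efficient learners.

For richer generators the price of efficiency is polynomial. For linear next-token generators with window $d$ and a vocabulary of $K\le d^c$ tokens, the optimal mistake bound is $\Theta(d^2K^2\log K)$, while the optimal polynomial-time bound is $\Theta(d^2K^4\log d)$ under Learning with Errors with subexponential modulus. For quadratic threshold functions the two bounds are $\Theta(d^3)$ and $d^{4-o(1)}$, under Learning Parity with Noise over large fields.
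\end{abstract}

\section{Introduction}

An autoregressive model answers a prompt by applying one next-token rule many times. Joshi et al.~\cite{joshi} asked what a learner gains from seeing the intermediate tokens, called the \emph{chain of thought}, in addition to the final answer. Doron-Arad, Mehalel and Mossel~\cite{dmm} studied the question in the online model, where prompts arrive in adversarial order and the learner pays for each wrong answer.

Their results suggest that the online benefit of the chain of thought is mostly computational. For linear classifiers that read the last $d$ bits, the optimal mistake bound is $\Theta(d^2)$ whether or not the chain is shown. If it is hidden, then under a cryptographic assumption no polynomial-time learner has a polynomial mistake bound. If it is shown, a polynomial-time learner makes $O(d^2\log d)$ mistakes. So the chain of thought brings efficient learners within a logarithmic factor of the optimum.

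This remaining factor is much older than the autoregressive model. With one generation step, the task is to learn a Boolean halfspace from mistakes, the problem for which Perceptron and Winnow~\cite{littlestone} were designed. Maass and Tur\'an~\cite{mt} proved the $\Omega(d^2)$ lower bound, and obtained the $O(d^2\log d)$ learner by running a cutting-plane method in weight space. The halving algorithm achieves $O(d^2)$, but it takes a vote among exponentially many hypotheses. We know of no published improvement of either bound for polynomial-time learners.

The two algorithms pay for different things. Halving pays for the number of distinct functions in the class. A cutting-plane method pays for the number of bits in the weights. For Boolean halfspaces these costs differ by a logarithm. With a larger vocabulary, or with products of two input bits as features, they differ by a polynomial. We show that in all three cases an efficient learner has to pay essentially the larger cost.

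\subsection{The model}

We use the online model of~\cite{dmm}. Let $\Sigma=\{0,\ldots,K-1\}$ with $K\ge2$. A \emph{next-token generator} is a map $f:\Sigma^\star\to\Sigma$. Starting from a prompt $x$, apply $f$ and append its output, $M$ times in total. The string of $M$ appended tokens is denoted by $f^{\ct-M}(x)$, and its last token is the \emph{answer}.

In \emph{$\ct$-learning} of a class $\cF$, a target $f_\star\in\cF$ is fixed and hidden. In each round the learner receives a prompt $x$, predicts the answer, and is then shown $f_\star^{\ct-M}(x)$. A wrong answer is a \emph{mistake}. We allow $M=1$, which is the classical mistake-bound model. The \emph{optimal mistake bound} is the smallest worst-case number of mistakes of any learner.

Our classes are indexed by a window length $d$. Throughout, $K=K(d)$ and $M=M(d)$ are at most $\poly(d)$. A learner is \emph{efficient} if its time per round is polynomial in $d$ and in the length of the transcript so far. We say that the \emph{efficient mistake bound} is
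\begin{itemize}
\item $O(g)$, if a deterministic uniform efficient learner always makes $O(g)$ mistakes;
\item $\Omega(g)$, if there is a constant $c_0>0$ such that every efficient learner, for all large enough $d$, makes at least $c_0g$ mistakes in expectation on some fixed target and prompt sequence.
\end{itemize}
In the second item the learner may be randomized, may use polynomial advice, and may form its predictions in any way. All logarithms are in base $2$.

\section{Results}

Our results answer the following question for three basic classes.

\begin{tcolorbox}
\begin{center}
How many mistakes must an efficient learner make when it sees the entire chain of thought?
\end{center}
\end{tcolorbox}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Class & Optimal bound & Efficient bound & Theorem\\ \hline
Linear, binary alphabet & $\Theta(d^2)$ & $\Theta(d^2\log d)$ & \ref{thm:binary}\\
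Linear, $K\le d^c$ tokens & $\Theta(d^2K^2\log K)$ & $\Theta(d^2K^4\log d)$ & \ref{thm:vocab}\\
Quadratic, binary alphabet & $\Theta(d^3)$ & $d^{4-o(1)}$ & \ref{thm:poly}
\end{tabular}
\end{center}

The lower bounds for efficient learners are conditional. All other bounds in the table are unconditional.

\subsection{Background on the hardness assumptions}

We write $X\approx Y$ if every family of polynomial-size circuits has negligible advantage in distinguishing the two ensembles. Only this polynomial level of security is used.

\begin{assumption}[Learning with Errors, $\mathrm{LWE}(h)$~\cite{regev}]\label{ass:lwe}
Let $q=2^{h(n)}$ and $\ell=\poly(n)$. Let $A\in\Z_q^{\ell\times n}$, $\bs\in\Z_q^n$ and $u\in\Z_q^\ell$ be uniform. Let $e$ consist of $\ell$ independent centered Gaussians of variance $n$, rounded to the nearest integer. Then $(A,A\bs+e \bmod q)\approx(A,u)$.
\end{assumption}

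Breaking $\mathrm{LWE}(h)$ would give a quantum algorithm that approximates worst-case lattice problems within a factor of $2^{h}\poly(n)$~\cite{regev,prs}. We use $h=\lceil\log^2n\rceil$ and $h=\lceil n^\alpha\rceil$ with $0<\alpha<1$.

\begin{assumption}[Learning Parity with Noise over large fields~\cite{ips,jls}]\label{ass:lpn}
Let $p=p(n)$ be a prime with at most $\poly(n)$ bits, and let $N=\poly(n)$. Let $\bs,a_1,\ldots,a_N\in\Z_p^n$ be uniform. Independently for each $r$, let $v_r=\langle a_r,\bs\rangle \bmod p$ with probability $1/2$, and let $v_r$ be uniform in $\Z_p$ otherwise. Then $(a_r,v_r)_{r\le N}\approx(a_r,u_r)_{r\le N}$, where the $u_r$ are independent and uniform in $\Z_p$.
\end{assumption}

The version in~\cite{jls} has inverse-polynomial noise rate. It implies the one above, since noise can be added.

\subsection{Linear classifiers}

The \emph{window} of a string $x$ consists of the last $d$ tokens of $0^dx$. The class $\cF_{d,\lin}$ contains the binary generators that output $1$ exactly when a fixed affine function of the window is nonnegative. Its optimal mistake bound is $\Theta(d^2)$~\cite{mt,dmm}. Our main result determines its efficient mistake bound.

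\begin{theorem}\label{thm:binary}
Assume $\mathrm{LWE}(\lceil\log^2n\rceil)$. For every $1\le M\le\poly(d)$, the efficient mistake bound for $\ct$-learning $\cF_{d,\lin}$ is
\[
\Theta(d^2\log d).
\]
In particular, every polynomial-time online learner for halfspaces over $\{0,1\}^d$ makes $\Omega(d^2\log d)$ mistakes.
\end{theorem}

Theorem~\ref{thm:binary} is proved in Section~\ref{sec:linear}. It shows that the logarithmic factor in~\cite{mt}, and hence in~\cite[Theorem~2.9]{dmm}, cannot be removed. The proof also works if LWE is replaced by the pseudorandomness of random subset sums of density $\Theta(1/\log n)$. Some assumption is needed, because the efficient bound is $O(d^2)$ if $\mathsf P=\mathsf{NP}$ (Proposition~\ref{prop:pnp}).

For halfspaces over the grid $\{0,\ldots,L-1\}^d$, Maass and Tur\'an proved a lower bound of $\Omega(d^2\log L)$ and an efficient upper bound of $O(d^2\log(dL))$. The grid contains the cube, so Theorem~\ref{thm:binary} makes their upper bound optimal among efficient learners for all $L\ge2$.

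The gap is specific to online learning. In the PAC model with chain-of-thought supervision, the maximum-margin rule runs in polynomial time and has optimal sample complexity for $\cF_{d,\lin}$~\cite{hmm,dmm}.

\subsection{Larger vocabularies}

Call $g:\Sigma^d\to\R$ \emph{additive} if it is a sum of functions that each depend on at most one position. Given \emph{scores} $g_y:\Sigma^d\to\R$ for $y\in\Sigma$, their generator outputs the token whose score on the window is highest, with ties going to the larger token. Let $\cF_{d,K}$ be the class of generators with additive scores. These are the linear next-token predictors on one-hot token encodings, decoded greedily. They have $\Theta(dK^2)$ parameters, and $\cF_{d,2}=\cF_{d,\lin}$.

\begin{theorem}\label{thm:vocab}
The optimal mistake bound for $\ct$-learning $\cF_{d,K}$ is $\Theta(d^2K^2\log K)$. Assume $\mathrm{LWE}(\lceil n^\alpha\rceil)$ for some $\alpha\in(0,1)$, and fix $0<c<\alpha/(2+4\alpha)$. Then for all $2\le K\le d^c$ and $1\le M\le\poly(d)$, the efficient mistake bound is
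\[
\Theta(d^2K^4\log d).
\]
\end{theorem}

So efficiency costs a factor of $\Theta(K^2\log d/\log K)$. The chain of thought closes the computational gap up to a logarithm for two tokens, but it leaves a polynomial gap for a vocabulary of size $d^c$. Theorem~\ref{thm:vocab} is also proved in Section~\ref{sec:linear}.

\subsection{Polynomial classifiers}

Let $\cP_{d,k}$ be the class of binary generators that output $1$ exactly when a fixed real polynomial of degree at most $k$ is nonnegative on the window.

\begin{theorem}\label{thm:poly}
Fix $k\ge2$ and let $1\le M\le\poly(d)$. The optimal mistake bound for $\ct$-learning $\cP_{d,k}$ is $\Theta(d^{k+1})$, and the efficient mistake bound is $O(d^{2k}\log d)$. Under Assumption~\ref{ass:lpn}, the efficient mistake bound is $\Omega(d^{k+2-\eps})$ for every $\eps>0$.
\end{theorem}

For quadratic thresholds, the exponent is thus $3$ for unrestricted learners and $4$ for efficient ones. Theorem~\ref{thm:poly} is proved in Section~\ref{sec:poly}.

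\section{Proof sketches of the main results}

\subsection{Proof sketch of Theorem~\ref{thm:binary}: linear classifiers}

The classical $\Omega(d^2)$ bound is a collection of binary searches. Half of the coordinates, which we call \emph{rows}, have secret weights $V_r$ of $d/2$ bits each. The other half have weights $-1,-2,-4,\ldots$ and form a \emph{ruler}. An example that switches on row $r$ and writes $z$ on the ruler asks whether $V_r\ge z$. Every bit of every $V_r$ costs half a mistake.

To go further we give each row $J$ secrets $V_{r,1},\ldots,V_{r,J}$ of $\beta$ bits, placed at rapidly decreasing scales, which we call \emph{levels}. We want $J\beta=\Omega(d\log d)$. There are two obstacles.

\paragraph{Cancelling the earlier levels.}
Level $j$ affects the label only if the example cancels $V_{r,1},\ldots,V_{r,j-1}$. These numbers have up to $d\log d$ bits in total, while an example has only $d$ bits. For random secrets this is impossible. We instead let each secret be a \emph{pseudorandom subset sum} of $b=O(\beta/\log d)$ fixed numbers, and use the negatives of those numbers as weights. The example cancels $V_{r,j}$ by displaying the subset, which we call its \emph{opening}. All $J$ openings fit in $O(d)$ coordinates.

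An opening gives away its secret. However, the adversary completes level $j$ before it starts level $j+1$. A secret is therefore opened only after the learner has paid for all its bits.

\paragraph{Building a long ruler.}
The ruler must write any $\beta$-bit number at any one of the $J$ levels. One coordinate per bit would take $J\beta\gg d$ coordinates. But only one level is in use at a time, and the ruler may write anything on the later levels. A construction from coin weighing exploits this freedom. With $m$ coordinates, it writes a digit of $\Omega(\log m)$ bits at any one of $m/2$ levels and writes zero at all earlier levels. Taking $m=d^{\Omega(1)}$ and using $\Theta(d/m)$ copies gives $J\beta=\Omega(d\log d)$.

Finally, the latch of~\cite{dmm} makes the generator repeat its first token, so the chain of thought reveals nothing beyond the answer.

\subsection{Proof sketch of Theorem~\ref{thm:vocab}: larger vocabularies}

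With $K$ tokens, a position has a separate weight for each pair of an input token and an output token. Each row position therefore hosts $\Theta(K^2)$ rows, and each ruler serves $\Theta(K^2)$ times as many levels. This gives the factor $K^4$. The openings must become $K^2$ times shorter, which is why the modulus is larger.

\subsection{Proof sketch of Theorem~\ref{thm:poly}: polynomial classifiers}

Products of two coordinates give $\Theta(d^2)$ rows, and a ruler with about $d$ levels of about $d$ bits. Each opening may now use only $d^{\eps}$ bits, and subset sums with these parameters are broken by lattice reduction. We instead attach a long public vector $a_r$ to each row, shared by all levels. The secret $V_{r,j}$ is the inner product of $a_r$, modulo a large prime, with one of a few hidden vectors of level $j$. The opening names that vector and one carry.

The $l$-th hidden vector is used with probability about $2^{-l}$. The values produced by the rarer vectors then act as noise of rate $1/2$ for the next more common one. A hybrid argument shows that all the values are pseudorandom, although no noise is ever added.

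\section{Future work}

\paragraph{The remaining parameters.}
Theorem~\ref{thm:vocab} requires $K\le d^c$, and Theorem~\ref{thm:poly} determines the exponent only for $k=2$. In both proofs every level needs at least one position of the prompt for its opening. Are cutting-plane methods still optimal when $K$ is an arbitrary polynomial in $d$, or when $k\ge3$?

\paragraph{Weaker assumptions.}
Our secrets have to be linear functions of their openings. We do not know whether Theorem~\ref{thm:binary} follows from LWE with polynomial modulus, or from an arbitrary one-way function.

\section{Additional related work}

\paragraph{Autoregressive learning.}
Linear next-token predictors were studied by Malach~\cite{malach}, and $\cF_{d,\lin}$ was introduced in~\cite{joshi}. The PAC sample complexity with chain-of-thought supervision was shown to be independent of $M$ in~\cite{hmm}, and the optimal rate was found by Li~\cite{li}. Without the chain, the VC dimension of $\cF_{d,\lin}$ after $M\ge d^2$ steps is $\Theta(d^2)$~\cite{dmmvc}. The hardness results of~\cite{joshi,dmm} rely on the chain being hidden.

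\paragraph{Computational gaps in learning.}
The closest earlier idea is due to Blum~\cite{blum}. He built a class that is efficiently PAC learnable but not efficiently learnable online, using examples that carry keys to the labels of other examples. Delaying each opening until its secret has been used follows the same principle. Blum's class has a pseudorandom function built into its definition, whereas our targets are plain halfspaces. Gaps between efficient and unrestricted sample complexity are known for specially designed classes~\cite{servedio}, and for \emph{agnostic} learning of halfspaces over sparse vectors~\cite{dls}. Our examples are noiseless, and a consistent hypothesis can always be found by linear programming.

\paragraph{Large weights and coin weighing.}
H\aa stad~\cite{hastad} showed that some Boolean halfspaces need weights of $\Omega(d\log d)$ bits, and Alon and V\~u~\cite{av} connected this fact to coin weighing. Large weights alone do not force mistakes, as the halving algorithm shows. Our ruler is Lindstr\"om's M\"obius-function construction~\cite{lindstrom}. The passage between noisy linear equations and subset sums through base-$q$ digits and carries appears in~\cite{lps}.

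\section{Technical preliminaries}

\subsection{Known results}

\begin{theorem}[Maass--Tur\'an~\cite{mt}]\label{thm:mt}
Halfspaces over $\{0,1\}^D$ have a deterministic polynomial-time online learner that makes $O(D^2\log D)$ mistakes.
\end{theorem}

We also use two standard facts. First, $H$ linear forms on $\R^P$ take at most $(2H+1)^P$ sign patterns in $\{-,0,+\}^H$. Second, the halving algorithm, which predicts the plurality answer of the consistent hypotheses, makes at most $\log|\cF|$ mistakes on a finite class $\cF$.

Our ensembles are indexed by $d$ and use a security parameter $n$ with $d^{\Omega(1)}\le n\le d$. Since distinguishers are non-uniform, indistinguishability in terms of $n$ implies indistinguishability in terms of $d$.

\subsection{Priorities and the latch}

The next lemma lets us specify a generator by a list of scores in order of priority. It includes a $K$-token version of the latch lemma of~\cite{dmm}.

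\begin{lemma}[Priority lemma]\label{lem:priority}
Let $d\ge2$, and let $\sigma_{j,y}:\Sigma^d\to\R$ for $0\le j\le J$ and $y\in\Sigma$. There are scores $g_y$, each a linear combination of $\sigma_{0,y},\ldots,\sigma_{J,y}$ and an additive function, whose generator $f$ has the following property. Suppose that $x\in\Sigma^d$ ends with the tokens $1,0$, and that $y^\star$ is the unique token maximizing $(\sigma_{0,y}(x),\ldots,\sigma_{J,y}(x))$ in lexicographic order. Then for every $M$, the string $f^{\ct-M}(x)$ consists of $M$ copies of $y^\star$.
\end{lemma}

\begin{proof}
Define the additive functions
\[
\sigma_{-1,y}(x):=2\cdot\ind[y\ne0]\,\ind[x_d=y]+\ind[y=0]\,\ind[x_{d-1}\ne1],
\]
and let $g_y:=\sum_{j=-1}^J\Lambda^{J-j}\sigma_{j,y}$. Since $\Sigma^d$ is finite, for large enough $\Lambda$ every strict lexicographic inequality between the vectors $(\sigma_{j,y}(x))_{j=-1}^J$ gives the same strict inequality between the scores.

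If the window ends with $1,0$, then $\sigma_{-1,y}=0$ for all $y$, so the first output is $y^\star$. If the window ends with a token $y\ne0$, then $y$ is the unique maximizer of $\sigma_{-1,\cdot}$. If it ends with $0,0$, then $0$ is the unique maximizer. After the first step the window ends with $0,y^\star$, so $y^\star$ is repeated from then on.
\end{proof}

\section{Upper bounds}

The arguments in this section are standard. The first is a variant of the reduction in~\cite{dmm}.

\begin{lemma}\label{lem:rollout}
If $\cF$ has a deterministic efficient learner with mistake bound $B$ for $M=1$, then it has one for $\ct$-learning with every $M\le\poly(d)$.
\end{lemma}

\begin{proof}
Generate $M$ tokens with the current predictor of the given learner, without updating it. If the answer is wrong, find the first token at which the generated chain differs from the true one. This gives a correctly labeled string on which the current predictor errs. Feed that example to the learner. It receives a realizable sequence and errs on all of it, so this happens at most $B$ times.
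\end{proof}

\begin{proposition}\label{prop:upper}
For $\ct$-learning $\cF_{d,K}$, the optimal mistake bound is $O(d^2K^2\log K)$ and the efficient mistake bound is $O(d^2K^4\log(dK))$. For $\cP_{d,k}$ with fixed $k$, the two bounds are $O(d^{k+1})$ and $O(d^{2k}\log d)$.
\end{proposition}

\begin{proof}
A generator in $\cF_{d,K}$ is determined by the signs of the at most $K^{d+2}$ differences $g_y(x)-g_{y'}(x)$. These are linear forms in $O(dK^2)$ parameters, so $\log|\cF_{d,K}|=O(d^2K^2\log K)$. Likewise $\log|\cP_{d,k}|=O(d^{k+1})$. Halving gives the bounds for unrestricted learners.

For the efficient bounds we may take $M=1$, by Lemma~\ref{lem:rollout}. For $\cP_{d,k}$, apply Theorem~\ref{thm:mt} to the vector of $O(d^k)$ multilinear monomials. For $\cF_{d,K}$ and $y>y'$, say that $y$ beats $y'$ if $g_y\ge g_{y'}$, and that $y'$ beats $y$ otherwise. This comparison is a halfspace in the one-hot encoding of the window, which has $dK$ bits. Keep one learner from Theorem~\ref{thm:mt} for each pair of tokens. If some token is predicted to beat all others, output it, and otherwise output $0$.

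The true token beats all others. So after a mistake there is a pair that contains the true token and was predicted wrongly, and we know its correct label. Update only the learner of that pair. The number of mistakes is at most $\binom K2\cdot O((dK)^2\log(dK))$.
\end{proof}

The next observation uses approximate halving, as in~\cite{bcgkt}.

\begin{proposition}\label{prop:pnp}
If $\mathsf P=\mathsf{NP}$, then the efficient mistake bound for $\ct$-learning $\cF_{d,\lin}$ is $O(d^2)$.
\end{proposition}

\begin{proof}
Again take $M=1$. For a halfspace $f$, consider the affine functions $g$ with $(2f(x)-1)g(x)\ge1$ on $\{0,1\}^d$. They form a nonempty polyhedron that contains no line. A vertex of it is determined by $d+1$ labeled points. Hence $f$ has a description of $(d+1)^2$ bits from which it can be evaluated in polynomial time.

If $\mathsf P=\mathsf{NP}$, the number of inputs accepted by a circuit can be approximated within a factor of $\sqrt2$ in polynomial time~\cite{stockmeyer}. Estimate the number of consistent descriptions that predict each label, and output the label with the larger estimate. Each mistake eliminates at least a third of the consistent descriptions.
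\end{proof}

\section{Layered binary search}

All our lower bounds use the same adversary. Let $N,J,\beta\le\poly(d)$ be positive integers. We call $r\in[N]$ a \emph{row} and $j\in[J]$ a \emph{level}. Fix tokens $y_r^+$ and $y_j^-$ with $y_r^+\ne y_j^-$ for all $r,j$.

\begin{definition}\label{def:instance}
An \emph{$(N,J,\beta)$-search instance} for $\cF$ consists of a random public string $\pi$, random \emph{secrets} $V_{r,j}\in\{0,\ldots,2^\beta-1\}$, random strings $o_{r,j}$ called \emph{openings}, and prompts $X(r,j,z)\in\Sigma^d$ for $0\le z<2^\beta$. All strings have polynomial length, and the following hold.
\begin{enumerate}
\item[(S1)] For every outcome there is $f\in\cF$ such that, for all $r,j,z$, the string $f^{\ct-M}(X(r,j,z))$ consists of $M$ copies of $y_r^+$ if $V_{r,j}\ge z$, and of $M$ copies of $y_j^-$ otherwise.
\item[(S2)] $X(r,j,z)$ is computable in polynomial time from $r,j,z,\pi$ and $o_{r,1},\ldots,o_{r,j-1}$.
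\item[(S3)] Given $\pi$, the $J$ tuples $(V_{r,j},o_{r,j})_{r\in[N]}$ are independent, identically distributed, and can be sampled in polynomial time.
\item[(S4)] $(\pi,(V_{r,1})_{r\in[N]})\approx(\pi,U)$, where $U$ is independent of $\pi$ and uniform on $\{0,\ldots,Q-1\}^N$, for some fixed $Q$ with $2^{\beta-1}\le Q\le2^\beta$.
\end{enumerate}
\end{definition}

\begin{lemma}[Search lemma]\label{lem:search}
If $\cF$ has an $(N,J,\beta)$-search instance, then every efficient $\ct$-learner makes at least
\[
\frac{NJ(\beta-1)}4-o(1)
\]
mistakes in expectation on some target and prompt sequence. If the two distributions in \textup{(S4)} are identical, this holds for every learner.
\end{lemma}

\begin{proof}
Draw the instance, and take the generator from (S1) as the target. The prompts come in stages $j=1,\ldots,J$. Stage $j$ goes through the rows in order and spends $\beta$ rounds on each. For $i=\beta-1,\ldots,0$, it presents $X(r,j,z)$ with
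\[
z=2^{i+1}\lfloor V_{r,j}/2^{i+1}\rfloor+2^i.
\]
This $z$ depends only on the bits of $V_{r,j}$ above position $i$. Moreover, $V_{r,j}\ge z$ exactly when bit $i$ of $V_{r,j}$ is $1$.

Fix a learner, and enforce its time bound on all transcripts by predicting $0$ when the bound is exceeded. For a round $\tau$ of stage $j$, define a test $D_\tau(\pi,v)$ as follows. It samples the secrets and openings of levels $1,\ldots,j-1$ using (S3), and takes $v$ as the secrets of level $j$. It then runs the learner up to round $\tau$, computing the prompts by (S2) and the feedback by the rule in (S1). It outputs $1$ if the learner errs in round $\tau$. The test never needs the target or an opening of level $j$. If the learner is efficient, the test has polynomial size.

If $v$ has the distribution of the real secrets, the simulated transcript has the real distribution. So $D_\tau$ accepts with exactly the probability of a mistake in round $\tau$.

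Now let $v=U$, and fix a row $r$. The value $v_r$ is independent of everything that precedes its $\beta$ rounds, and of the openings used in those rounds. With probability at least $1/2$ we have $v_r<2^{\beta-1}$, and conditioned on this, its lower $\beta-1$ bits are independent and uniform. In each of the corresponding rounds, the answer is equally likely to be $y_r^+$ or $y_j^-$ given the learner's view. So the acceptance probabilities of the $\beta$ tests of this row sum to at least $(\beta-1)/4$.

By (S4), the two acceptance probabilities of $D_\tau$ differ negligibly. The bound is uniform in $\tau$, since the worst $\tau$ can be given as advice. Summing over the $NJ\beta\le\poly(d)$ rounds gives the stated bound on average over the instance, and hence for some fixed outcome. If the distributions in (S4) are identical, the running time of the tests is irrelevant.
\end{proof}

\section{Linear generators}\label{sec:linear}

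In this section we prove Theorems~\ref{thm:binary} and~\ref{thm:vocab}. We construct the secrets and the ruler, and then combine them into a search instance.

\subsection{Pseudorandom subset sums}

\begin{definition}
Let $b(n),\beta(n)\le\poly(n)$ be positive integers, where $\beta$ is nondecreasing, and $n\le\beta(n)$ and $\beta(n+1)\le2\beta(n)$ for large $n$. A \emph{knapsack source} is a pair of randomized polynomial-time algorithms. The first maps $1^n$ to a vector $\rho\in\Z^b$. The second maps $\rho$ to a vector $o\in\{0,1\}^b$ that always satisfies $0\le\langle\rho,o\rangle<2^\beta$. We require that
\[
(\rho,\langle\rho,o\rangle)\approx(\rho,u),
\]
where $u$ is uniform on $\{0,\ldots,2^\beta-1\}$. The \emph{stretch} of the source is $\beta/b$.
\end{definition}

The inner product is taken over the integers, because a linear score cannot reduce modulo anything. All carries must therefore be part of $o$.

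For example, suppose that the sum modulo $2^\beta$ of a random subset of $n$ public random $\beta$-bit numbers is pseudorandom, as studied by Impagliazzo and Naor~\cite{in}. Appending the numbers $-2^{\beta+i}$ for $0\le i\le\log n$ gives a knapsack source with $b=n+\lfloor\log n\rfloor+1$. For $\beta=\lceil\gamma n\log n\rceil$ with constant $\gamma>0$, its stretch is $\Omega(\log\beta)$.

\begin{lemma}\label{lem:source}
$\mathrm{LWE}(\lceil\log^2n\rceil)$ implies a knapsack source of stretch $\Omega(\log\beta)$. For $\alpha\in(0,1)$ and $\gamma<\alpha/(1+2\alpha)$, $\mathrm{LWE}(\lceil n^\alpha\rceil)$ implies a knapsack source of stretch at least $\beta^\gamma$ for large $n$.
\end{lemma}

\begin{proof}
Let $h$ be either function, and take $n$ large enough that $h\le n<q=2^h$. Set $\ell:=nh$ and $\beta:=\ell h=nh^2$. For $v\in\Z^\ell$, write $[v]:=\sum_{k=1}^\ell q^{k-1}v_k$. This map is linear, and it is a bijection from $\{0,\ldots,q-1\}^\ell$ to $\{0,\ldots,2^\beta-1\}$.

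The first algorithm draws a uniform $A\in\Z_q^{\ell\times n}$ with columns $A_1,\ldots,A_n$. For $i\in[n]$ and $0\le t<h$, let $c_{i,t}:=2^tA_i\bmod q$, viewed in $\{0,\ldots,q-1\}^\ell$. The vector $\rho$ lists the $\ell$ numbers $[c_{i,t}]$. It also lists the four numbers $\pm2^tq^{k-1}$ and $\pm2^tq^k$ for each $k\in[\ell]$ and $0\le t\le\log\ell$. Thus $b=O(\ell\log n)$, and $A$ can be read off from the numbers $[c_{i,0}]$.

The second algorithm draws $\bs$ and $e$ as in Assumption~\ref{ass:lwe}. If some $|e_k|$ exceeds $n$, which has negligible probability, it resets $e$ to $0$. Let $s_{i,t}$ be bit $t$ of the $i$-th entry of $\bs$, and let $v:=A\bs+e\bmod q$. Over the integers,
\[
\sum_{i,t}s_{i,t}c_{i,t}+e=v+qw
\]
for some $w\in\Z^\ell$. Each entry on the left lies in $[-n,\ell q]$, so $|w_k|\le\ell$. Applying $[\cdot]$ gives
\[
[v]=\sum_{i,t}s_{i,t}[c_{i,t}]+\sum_{k}e_kq^{k-1}-\sum_kw_kq^k.
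\]
Writing $|e_k|$ and $|w_k|$ in binary expresses the right side as $\langle\rho,o\rangle$ with $o\in\{0,1\}^b$. The algorithm outputs this $o$.

The pair $(\rho,[v])$ is an efficient function of $(A,v)$, and $[v]$ is uniform when $v$ is. So pseudorandomness follows from LWE. The stretch is $\Omega(h/\log n)$, which gives both claims because $\beta=nh^2$.
\end{proof}

\subsection{The ruler}

Fix an integer $s\ge1$, and let $m:=2^{2s+1}$. We index vectors of length $m$ by the subsets of $[2s+1]$. Let $\cS$ be the family of subsets of size at least $s+1$, so $|\cS|=m/2$. For $S\in\cS$, define the linear form
\[
\mu_S(\xi):=\sum_{A\subseteq S}(-1)^{|A|}\xi_A.
\]

\begin{lemma}[Ruler lemma, after Lindstr\"om~\cite{lindstrom}]\label{lem:ruler}
For every $S\in\cS$ and $0\le z<2^s$, there is a vector $\xi(S,z)\in\{0,1\}^m$, computable in time $\poly(m)$, such that
\[
\mu_S(\xi(S,z))=z
\qquad\text{and}\qquad
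\mu_{S'}(\xi(S,z))=0\ \text{ for all }S'\in\cS\text{ with }S'\not\subseteq S.
\]
\end{lemma}

\begin{proof}
The set $S$ has $2^{|S|-1}\ge2^s$ subsets of even size. Let $Z$ consist of the first $z$ of them, and put $\xi_A:=\ind[A\cap S\in Z]$. Then $\mu_S(\xi)=|Z|=z$. If $S'\not\subseteq S$, choose $i\in S'\setminus S$. Adding $i$ to a set $A\subseteq S'\setminus\{i\}$ keeps $\xi_A$ and changes the sign $(-1)^{|A|}$. So the terms of $\mu_{S'}(\xi)$ cancel in pairs.
\end{proof}

\subsection{The hard generator}

Let $\kappa:=\lfloor K/2\rfloor$ and $R:=\lfloor d/4\rfloor$, and set
\[
N:=\kappa(K-1)R,\qquad J:=\kappa(K-1)m/2.
\]

\begin{lemma}\label{lem:linear-instance}
Fix a knapsack source, and a security parameter $n$ with $d^{\Omega(1)}\le n\le d$. Let $G:=\lceil\beta/s\rceil$. If $d\ge16$ and
\begin{equation}\label{eq:fit}
Gm\le d/4,\qquad J(b+1)\le d/4,
\end{equation}
then $\cF_{d,K}$ has an $(N,J,\beta)$-search instance.
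\end{lemma}

\begin{proof}
Let $Y^-:=\{0,\ldots,\kappa-1\}$ and $Y^+:=\{\kappa,\ldots,2\kappa-1\}$. Identify rows and levels with triples,
\[
r=(p_r,a_r^+,y_r^+)\in[R]\times(\Sigma\setminus\{0\})\times Y^+,
\qquad
j=(S_j,a_j^-,y_j^-)\in\cS\times(\Sigma\setminus\{0\})\times Y^-.
\]
Number the levels so that $|S_j|$ is nonincreasing. For $K=2$, a row is just a position and a level is just a set.

\paragraph{The secrets.}
Let $\pi:=\rho$ be drawn by the first algorithm of the source. Draw all openings $o_{r,j}$ independently by the second algorithm, and put $V_{r,j}:=\langle\rho,o_{r,j}\rangle$. Then (S3) holds. Property (S4), with $Q=2^\beta$, follows by replacing the $N$ secrets with uniform numbers one at a time. Each replacement is undetectable because the other secrets can be sampled from $\rho$.

\paragraph{The prompts.}
Divide the window into the following fields:
\begin{itemize}
\item a row field $u\in\Sigma^R$;
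\item for each level $i$, an opening field $\omega_i\in\Sigma^b$ and a flag $\phi_i\in\Sigma$;
\item ruler fields $\xi^0,\ldots,\xi^{G-1}\in\Sigma^m$;
\item two selectors $c^+,c^-\in\Sigma$, and the last two positions.
\end{itemize}
They fit by~\eqref{eq:fit}. Write $z=\sum_{t<G}2^{st}z_t$ with digits $0\le z_t<2^s$. The prompt $X(r,j,z)$ ends with $1,0$, has
\[
u_{p_r}=a_r^+,\qquad
(\omega_i,\phi_i)=(o_{r,i},1)\ \text{ for }i<j,\qquad
\xi^t=a_j^-\cdot\xi(S_j,z_t),\qquad
(c^+,c^-)=(y_r^+,y_j^-),
\]
and is zero elsewhere. This satisfies (S2).

\paragraph{The target.}
Let $\sigma_{0,y}:=\ind[c^+=y]+\ind[c^-=y]$. For a level $i$, treat tokens as integers and define
\[
\sigma_{i,y}:=
\begin{cases}
\displaystyle\sum_{r':\,y_{r'}^+=y}\Big(V_{r',i}+\tfrac12\Big)\ind[u_{p_{r'}}=a_{r'}^+]-\langle\rho,\omega_i\rangle-\tfrac12\phi_i & \text{if }y\in Y^+,\\[4mm]
\displaystyle\sum_{t<G}2^{st}\mu_{S_i}\big(\ind[\xi^t=a_i^-]\big) & \text{if }y=y_i^-,\\[4mm]
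0&\text{otherwise.}
\end{cases}
\]
Here $\ind[\xi^t=a]\in\{0,1\}^m$ is taken coordinatewise. All these functions are additive, so Lemma~\ref{lem:priority} gives a generator $f\in\cF_{d,K}$.

To verify (S1), evaluate the functions on $X(r,j,z)$. The function $\sigma_{0,y}$ equals $1$ for $y\in\{y_r^+,y_j^-\}$ and $0$ otherwise, so only these two tokens compete.

Consider a level $i<j$. In the sum defining $\sigma_{i,y_r^+}$, only $r'=r$ contributes, and so
\[
\sigma_{i,y_r^+}=V_{r,i}+\tfrac12-\langle\rho,o_{r,i}\rangle-\tfrac12=0.
\]
We claim that $\sigma_{i,y_j^-}=0$ as well. If $y_i^-\ne y_j^-$, this holds by definition. If $a_i^-\ne a_j^-$, then the nonzero token $a_i^-$ does not occur in the ruler fields, and all the indicator vectors vanish. Otherwise $S_i\ne S_j$. Since $|S_i|\ge|S_j|$, we have $S_i\not\subseteq S_j$, and Lemma~\ref{lem:ruler} gives the claim.

The two tokens are therefore tied before level $j$. At level $j$ the opening field and the flag are zero, so
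\[
\sigma_{j,y_r^+}=V_{r,j}+\tfrac12,\qquad \sigma_{j,y_j^-}=\sum_{t<G}2^{st}z_t=z.
\]
The unique lexicographic maximizer is $y_r^+$ if $V_{r,j}\ge z$, and $y_j^-$ otherwise. Lemma~\ref{lem:priority} now gives (S1).
\end{proof}

\subsection{Choosing the parameters}

\begin{lemma}\label{lem:parameters}
The efficient mistake bound for $\ct$-learning $\cF_{d,K}$ is $\Omega(d^2K^4\log d)$ in each of the following cases, where $\gamma>0$ is a constant.
\begin{enumerate}
\item $K=2$, and some knapsack source has stretch at least $\gamma\log\beta$ for large $n$.
\item $K\le d^c$ for a constant $c<\gamma/2$, and some knapsack source has stretch at least $\beta^\gamma$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a constant $\eta\in(0,1/8]$ such that $\eta\le\gamma/4$ in the first case, and $\gamma(1-2\eta)>2c$ in the second. Let $d$ be large, and set
\[
s:=\lfloor\eta\log d\rfloor,\qquad B:=s\lfloor d/(4m)\rfloor.
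\]
Then $m\le2d^{2\eta}$ and $B\ge sd/(8m)$. Let $n$ be the largest integer with $\beta(n)\le B$. Since $B<\beta(n+1)\le2\beta(n)$, once $s\ge32$ we have
\begin{equation}\label{eq:beta}
d^{1-2\eta}\le\frac{sd}{16m}\le\beta\le\frac{sd}{4m}.
\end{equation}
In particular $d^{\Omega(1)}\le n\le d$.

The first condition of~\eqref{eq:fit} holds because $G\le\lfloor d/(4m)\rfloor$. For the second, use $\kappa(K-1)\le K^2/2$ and~\eqref{eq:beta} to get
\[
J(b+1)\le\frac{K^2m}4\cdot2b\le\frac d4\cdot\frac{K^2s}{2}\cdot\frac b\beta.
\]
So it suffices that $\beta/b\ge K^2s/2$. In the first case, $\beta/b\ge(\gamma/2)\log d\ge2s$. In the second case, $\beta/b\ge d^{\gamma(1-2\eta)}\ge d^{2c}s$ for large $d$.

Lemmas~\ref{lem:linear-instance} and~\ref{lem:search} now force $\Omega(NJ\beta)$ mistakes. Since $\kappa(K-1)\ge K^2/6$,
\[
NJ\beta\ge\Big(\frac{K^2}6\Big)^2\cdot\frac d8\cdot\frac m2\cdot\frac{sd}{16m}=\Omega(d^2K^4\log d).\qedhere
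\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
The upper bound is Proposition~\ref{prop:upper} with $K=2$. The lower bound follows from Lemma~\ref{lem:source} and the first case of Lemma~\ref{lem:parameters}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vocab}]
Proposition~\ref{prop:upper} gives both upper bounds, since $\log(dK)=O(\log d)$. For the efficient lower bound, choose $\gamma$ with $2c<\gamma<\alpha/(1+2\alpha)$, and apply Lemma~\ref{lem:source} and the second case of Lemma~\ref{lem:parameters}.

For unrestricted learners, use the construction of Lemma~\ref{lem:linear-instance} with a single level, with $y_1^-=0$, and without opening fields or flags. Replace the ruler by $R$ positions that hold the digits of $z$ in base $2^{\lfloor\log K\rfloor}$. Let $\sigma_{1,0}$ be the number they represent, which is an additive function. Take independent uniform secrets of $\beta=R\lfloor\log K\rfloor$ bits. This is an $(N,1,\beta)$-search instance with identical distributions in (S4). By Lemma~\ref{lem:search}, every learner makes $\Omega(N\beta)=\Omega(d^2K^2\log K)$ mistakes.
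\end{proof}

\section{Polynomial classifiers}\label{sec:poly}

\subsection{Pseudorandom secrets without noise}

Let $p$ be a prime with $\poly(n)$ bits, let $N=\poly(n)$, and let $a_1,\ldots,a_N\in\Z_p^n$. A \emph{geometric mixture} over these vectors is drawn as follows. Choose independent uniform $\bs_1,\ldots,\bs_n\in\Z_p^n$. Independently for each $r$, choose a positive integer $\lambda_r$ with $\Pr[\lambda_r=l]=2^{-l}$. Put
\[
l_r:=\min\{\lambda_r,n\},\qquad V_r:=\langle a_r,\bs_{l_r}\rangle\bmod p.
\]

\begin{lemma}\label{lem:mixture}
Under Assumption~\ref{ass:lpn}, if the $a_r$ are independent and uniform, then $(a_r,V_r)_{r\le N}\approx(a_r,u_r)_{r\le N}$, where the $u_r$ are independent and uniform in $\Z_p$.
\end{lemma}

\begin{proof}
For $0\le t\le n$, let $H_t$ be the distribution in which row $r$ receives $\langle a_r,\bs_{\lambda_r}\rangle\bmod p$ if $\lambda_r\le t$, and a fresh uniform value otherwise. Then $H_0$ is the uniform distribution, and $H_n$ is within statistical distance $N2^{-n}$ of the geometric mixture.

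Fix $t\in[n]$, and let $(a_r,v_r)_{r\le N}$ come from one of the two distributions in Assumption~\ref{ass:lpn}. Draw $\bs_1,\ldots,\bs_{t-1}$ and all the $\lambda_r$. Replace $v_r$ by $\langle a_r,\bs_{\lambda_r}\rangle\bmod p$ whenever $\lambda_r<t$, and keep $v_r$ otherwise.

If the $v_r$ were uniform, the result is $H_{t-1}$. If they were noisy inner products, the result is $H_t$, with the unknown vector in the role of $\bs_t$. Indeed, $\Pr[\lambda_r=t\mid\lambda_r\ge t]=1/2$. So in $H_t$, each row with $\lambda_r\ge t$ independently receives $\langle a_r,\bs_t\rangle\bmod p$ or a uniform value, with probability $1/2$ each.

A distinguisher between $H_0$ and $H_n$ with advantage $\delta$ therefore breaks Assumption~\ref{ass:lpn} with advantage at least $\delta/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

The upper bounds are in Proposition~\ref{prop:upper}. For the efficient lower bound, we may assume $\eps<1$. For large $d$, set
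\[
n:=\lceil d^{\eps/2}\rceil,\qquad R:=\lfloor d/(4k)\rfloor,\qquad N:=R^k,\qquad J:=\beta:=\lfloor d/(8n)\rfloor.
\]
By Bertrand's postulate there is a prime $p$ with $2^{\beta-1}<p<2^\beta$.

\begin{lemma}\label{lem:poly-instance}
Under Assumption~\ref{ass:lpn}, the class $\cP_{d,k}$ has an $(N,J,\beta)$-search instance.
\end{lemma}

\begin{proof}
Identify the rows with tuples $r=(r_1,\ldots,r_k)\in[R]^k$, and let $y_r^+=1$ and $y_j^-=0$.

\paragraph{The secrets.}
The public string consists of $p$ and independent uniform vectors $a_r\in\Z_p^n$. For each level $j$, draw an independent geometric mixture over these vectors. Denote its hidden vectors by $\bs_{j,l}$, its indices by $l_{r,j}$, and its values by $V_{r,j}\in\{0,\ldots,p-1\}$.

Let $\bar a_r\in\{0,1\}^{n\beta}$ list the bits of $a_r$, so that entry $(i,t)$ is bit $t$ of the $i$-th coordinate. Let $\rho_{j,l}\in\{0,\ldots,p-1\}^{n\beta}$ have entry $(i,t)$ equal to $2^t(\bs_{j,l})_i\bmod p$. Then, over the integers,
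\begin{equation}\label{eq:carry}
\langle\rho_{j,l_{r,j}},\bar a_r\rangle=V_{r,j}+p\,w_{r,j}
\end{equation}
for an integer $w_{r,j}$ with $0\le w_{r,j}\le n\beta<2^n$. The opening is $o_{r,j}:=(l_{r,j},w_{r,j})$. Property (S3) holds by construction, and (S4) with $Q=p$ is Lemma~\ref{lem:mixture}.

\paragraph{The prompts.}
Divide the window into the following binary fields:
\begin{itemize}
\item row fields $u^1,\ldots,u^k$ of length $R$, and a field $\bar a$ of length $n\beta$;
\item for each level $i$, an index field $\omega_i$ and a carry field $c_i$, each of length $n$;
\item a level field $\theta$ of length $J$, a ruler field $\zeta$ of length $\beta$, and the last two positions.
\end{itemize}
Their total length is $kR+n\beta+2nJ+J+\beta+2\le7d/8+2\le d$.

In $X(r,j,z)$, the field $u^t$ is the one-hot encoding of $r_t$, and $\bar a=\bar a_r$. For $i<j$, the field $\omega_i$ is the one-hot encoding of $l_{r,i}$, and $c_i$ holds $w_{r,i}$ in binary. The field $\theta$ is the one-hot encoding of $j$, and $\zeta$ holds $z$ in binary. The prompt ends with $1,0$ and is zero elsewhere. This satisfies (S2).

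\paragraph{The target.}
Let $\num(\cdot)$ denote the integer represented by a binary field, which is a linear form. For each level $i$, define
\[
\sigma_{i,1}:=\sum_{r'\in[R]^k}\Big(V_{r',i}+\tfrac12\Big)\prod_{t=1}^ku^t_{r'_t}
-\sum_{l=1}^n\omega_{i,l}\Big(\langle\rho_{i,l},\bar a\rangle+\tfrac12\Big)
+p\num(c_i)-\theta_i\num(\zeta).
\]
Let $\sigma_{0,1}:=0$, and let $\sigma_{i,0}:=0$ for all $i$. These polynomials have degree at most $k$, since $k\ge2$. So the generator given by Lemma~\ref{lem:priority} belongs to $\cP_{d,k}$.

On $X(r,j,z)$, equation~\eqref{eq:carry} gives, for $i<j$,
\[
\sigma_{i,1}=V_{r,i}+\tfrac12-\langle\rho_{i,l_{r,i}},\bar a_r\rangle-\tfrac12+p\,w_{r,i}=0.
\]
At level $j$ we have $\sigma_{j,1}=V_{r,j}+\frac12-z$. This is positive if $V_{r,j}\ge z$ and negative otherwise, which proves (S1).
\end{proof}

By Lemmas~\ref{lem:poly-instance} and~\ref{lem:search}, every efficient learner makes
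\[
\Omega(NJ\beta)=\Omega(d^{k+2}/n^2)=\Omega(d^{k+2-\eps})
\]
mistakes.

For unrestricted learners, use a single level with independent uniform secrets of $\beta=\lfloor d/4\rfloor$ bits. Keep only the row fields, the ruler field and the last two positions, and let
\[
\sigma_{1,1}:=\sum_{r'\in[R]^k}\Big(V_{r',1}+\tfrac12\Big)\prod_{t=1}^ku^t_{r'_t}-\num(\zeta).
\]
The distributions in (S4) are then identical, so Lemma~\ref{lem:search} forces $\Omega(N\beta)=\Omega(d^{k+1})$ mistakes on every learner. This completes the proof of Theorem~\ref{thm:poly}.\qed

\end{document}
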